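\documentclass[12pt, a4paper]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Quantifying Impact of Model Misspecification on Stationary Graphs of Orthogonally Rotated Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The orthogonally rotated autoregressive (OUTAR) model writes a $p$-variate time series as a linear mixture of $p$ independent autoregressions of order $q$. It is used to learn the stationary precision matrix and its change after a crisis. We ask what the posterior learns about this matrix from a long series that is stationary, ergodic and nondegenerate, but is not such a mixture. For a single period and $q=1$, the limit is always the true matrix. For $q\ge2$, it can be any positive definite matrix that satisfies one trace identity. Our main result gives the worst logarithmic distortion, up to absolute constants, over processes whose spectral density varies across frequencies by a factor of at most $K$. For $p,q\ge2$, it is of order $(K-1)^2$ when $K$ is below one absolute constant, and of order $\min\{q\log K,\log(Kp)\}$ when $K$ is above another. Thus the multiplicative error is bounded in the dimension for fixed $q$ and $K$, but for large $K$ and $p$ it can be exponential in $q$. The upper bound uses a Bergman kernel on the space of inverse spectral densities. We also show that, for $q\ge2$, the shared-parameter model can report any prescribed pattern of shifts between two periods that have the same stationary precision matrix.
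\end{abstract}
\noindent
{\bf Keywords:} Bergman kernel, Conditional dependence, Misspecified model, Stationary graph

\section{Introduction}

Conditional dependence among economic indicators is often summarized by the stationary graph, whose edges are the nonzero off-diagonal entries of the precision matrix of one observation \citep{Chen2013}. The temporal dynamics are a nuisance for this purpose. \citet{Roy2024} describe them by the Orthogonally-rotated Univariate Time series (OUT) model, a linear mixture of independent latent series. \citet{Ghosh2025} take the latent series to be autoregressions of order $q$, which we call the OUTAR model. Its two-period version with shared parameters, spOUTAR, is fitted there with orders $2$ to $8$ to find the edges that changed after the Great Recession.

The OUT structure is restrictive. All autocovariance matrices must be diagonal in one basis, so that, for example, no indicator can lead another. The stationary graph is defined without any such structure, and one may hope that an error in the nuisance part of the model leaves it unharmed. This is so for an unrestricted vector autoregression (VAR), whose fit reproduces the true covariance matrix at every order \citep{Whittle1963}. In this paper, we ask whether it is so for the OUTAR model, and how large the error can be if it is not.

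The error vanishes at order one. From order two onward, it can be arbitrarily large. It is nevertheless controlled by the persistence of the data, or by that of the fitted latent series, at a rate free of the dimension. We find the order of the worst logarithmic distortion jointly in the dimension, the autoregressive order and the persistence, outside a bounded interval of persistence levels. There are two regimes. For nearly white data, the error is of second order however many lags are fitted. For sufficiently persistent data in high dimensions, the worst multiplicative error grows exponentially with the number of lags.

The contraction theorems of \citet{Roy2024} and \citet{Ghosh2025} assume that the truth is an OUT process. The latter paper also studies wrong orders by simulation. The likelihood is familiar in blind source separation \citep{Pham1997,Pham2001,Degerine2004}, where the sources are assumed to be independent. The same is assumed in the recent minimax theory of \citet{Bi2026}. Perturbation results for joint diagonalization \citep{Cardoso1994,He2022} treat matrices near a commuting family, with bounds that depend on eigenvalue gaps or on the dimension. General theory shows that a misspecified posterior concentrates near the minimizers of the Kullback--Leibler rate \citep{Berk1966,Shalizi2009}, but does not locate them. We know of no earlier result that locates them for this model. Our upper bounds need neither gaps nor closeness to the model.

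Section~\ref{sec:example} gives an informal example. Section~\ref{sec:model} defines the fit and its distortion, and Section~\ref{sec:convergence} states the results. Section~\ref{sec:diss} discusses their use and their limits. The proofs are in the Appendix.

\section{An exploratory example}\label{sec:example}

Let $Y_t=X_t+\sqrt{\epsilon}\,Z_t$, where $X_t$ is an almost constant level with correlation matrix $E$, the coordinates of $Z_t$ are independent series with different dynamics, and $\epsilon$ is small. The stationary graph is close to that of $E^{-1}$.

A latent autoregression of order two can spend one lag on differencing, which removes $X_t$ from the likelihood. The other lag then selects the basis in which the differences are independent, namely the original coordinates. Since the model declares its latent series to be independent, the fitted precision matrix is nearly diagonal, whatever $E$ may be. Theorem~\ref{thm:any} makes this reasoning rigorous. The example needs extreme persistence, and Theorem~\ref{thm:main} describes what remains when the persistence is bounded.

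\section{Methodology}\label{sec:model}

Let $[p]=\{1,\ldots,p\}$, let $e_j$ be the $j$th coordinate vector, and let $|w|$ be the Euclidean norm. The symbol $\preceq$ is the positive semidefinite order. For a function of the frequency $\theta$, we write $\int f$ for its average over $[-\pi,\pi]$ and $\|f\|_r$ for the corresponding $L^r$-norm. Spectral densities are normalized so that their average is the variance. A \emph{filter} is a real polynomial $\phi$ of degree at most $q$ with $\phi(0)=1$. It is \emph{stable} if it has no zero in the closed unit disc, and it is regarded as a function of $\theta$ through $z=e^{\mathrm{i}\theta}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Working model and prior}

In the OUTAR model, $WY_t$ has independent Gaussian autoregressive coordinates with unit variances, stable filters $\phi_j$ and innovation variances $\sigma_j^2=(\int|\phi_j|^{-2})^{-1}$. Here $W$ is an invertible matrix with rows $w_j\trans$, and the precision matrix is $\Omega=W\trans W$. In Cholesky form,
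\[
W=U\trans D(I-L)\trans,\qquad \Omega=(I-L)D^2(I-L)\trans,
\]
with $U$ orthogonal, $D$ positive diagonal and $L$ strictly lower-triangular. The spOUTAR model has two independent periods that share $U$, $D$ and the filters, and have their own $L_1$ and $L_2$.

We use the Gaussian likelihood of $Y_1,\ldots,Y_T$ conditional on the first $q$ observations, including its normalizing terms. It is proportional to $\exp\{-(T-q)\ell_T/2\}$, where, with $B$ the backshift operator,
\[
\ell_T=\sum_{j=1}^p\Big[\frac{1}{(T-q)\sigma_j^2}\sum_{t=q+1}^T\{\phi_j(B)w_j\trans Y_t\}^2+\log\sigma_j^2\Big]-\log(\det W)^2 .
\]
The prior is any fixed proper prior with full support on the parameter space.

\subsection{Best fits and their distortion}

Let the data be centered and stationary, with autocovariances $\Gamma(h)$, covariance matrix $\Sigma_0$ and precision matrix $\Omega_0$. Suppose that $(Y_0,\ldots,Y_q)$ has a nonsingular covariance matrix. Let $\cV$ be the space of real cosine polynomials $G=\sum_{h=0}^qa_h\cos h\theta$, and put
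\[
Q(G)=\sum_{h=0}^qa_h\{\Gamma(h)+\Gamma(h)\trans\}/2 .
\]
Then $w\trans Q(G)w$ is the integral of $G$ against the spectral measure of $w\trans Y_t$. Hence $Q(1)=\Sigma_0$, and $Q(G)\succeq0$ if $G\ge0$. If the spectral density matrix exists and has real part $F$, then $Q(G)=\int GF$. The expectation of $\ell_T$ is
\begin{equation}\label{eq:ell}
\ell=\sum_{j=1}^p\{w_j\trans Q(G_j)w_j+\log\sigma_j^2\}-\log(\det W)^2,\qquad G_j=|\phi_j|^2/\sigma_j^2 .
\end{equation}
We call a minimizer of $\ell$ a \emph{best fit}, and denote its precision matrix by $\Omega_*$.

Let $\cE(w)=\min_\phi w\trans Q(|\phi|^2)w$ be the order-$q$ prediction error of $w\trans Y_t$, for $w\ne0$. We use the standard Yule--Walker facts \citep{Brockwell1991}: the minimizing filter is unique and stable, and the autoregression with this filter and innovation variance $\cE(w)$ has the autocovariances of $w\trans Y_t$ at lags $0,\ldots,q$. In terms of the matrix $V$ with rows $v_j\trans=w_j\trans/\sigma_j$,
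\begin{equation}\label{eq:ellV}
\ell=\sum_{j=1}^pv_j\trans Q(|\phi_j|^2)v_j-\log(\det V)^2 .
\end{equation}
Minimizing over the filters and the lengths of the $v_j$ gives $\cE(v_j)=1$ and $\sigma_j^{-2}=v_j\trans\Sigma_0v_j$. The best fits therefore correspond to the minimizers of the scale-free criterion
\begin{equation}\label{eq:J}
\cJ(W)=\sum_{j=1}^p\log\cE(w_j)-\log(\det W)^2,
\end{equation}
with rows scaled so that $w_j\trans\Sigma_0w_j=1$. Thus $R=W\Sigma_0W\trans$ is the true correlation matrix of the fitted latent series. It has the same eigenvalues as $\Sigma_0\Omega_*$, and so
\begin{equation}\label{eq:trace}
\tr(\Sigma_0\Omega_*)=p .
\end{equation}

The \emph{distortion} $d(\Omega_*,\Omega_0)$ is the least $d$ such that $e^{-d}\Omega_0\preceq\Omega_*\preceq e^d\Omega_0$. It equals $\max\{\log\lmax(R),-\log\lmin(R)\}$, and is unchanged by an invertible linear transformation of the data. It bounds the error in every edge, since
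\[
|\Omega_{*,ij}-\Omega_{0,ij}|\le(e^d-1)(\Omega_{0,ii}\Omega_{0,jj})^{1/2}.
\]
Conversely, transform the data so that $\Omega_0=I$ and the extreme eigenvectors of $\Omega_*$ are $(e_1\pm e_2)/\sqrt2$. The fit then has a false partial correlation of size at least $\tanh(d/2)$.

\section{Posterior convergence}\label{sec:convergence}

We use the following conditions on the data.
\begin{description}
\item[(B1)] Nondegeneracy: The process $Y_t$ is centered, strictly stationary and ergodic, and $(Y_0,\ldots,Y_q)$ has a finite nonsingular covariance matrix.
\item[(B2)] Spectral range at most $K$: The spectral density matrix exists, and its real part satisfies $F(\theta)\preceq KF(\theta')$ for all $\theta,\theta'$.
\end{description}
Condition (B2) says that the spectral density of each linear combination varies by a factor of at most $K$. It is a coordinate-free version of the usual bounded-spectrum condition \citep{Basu2015}. Neither Gaussianity nor time reversibility is assumed.

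Two preliminary facts come first. Proposition~\ref{prop:post} follows the argument of \citet{Berk1966}. Proposition~\ref{prop:exact} rests on ideas from source separation \citep{Tong1990,Pham2001}.

\begin{proposition}\label{prop:post}
Fix $p$ and $q$, and assume {\rm(B1)}. For every $\epsilon>0$, the posterior probability that $\Omega$ lies within distance $\epsilon$ of the precision matrix of some best fit tends to one almost surely as $T\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:exact}
Assume {\rm(B1)}. If $q=1$, or if $Y_t$ is an invertible linear mixture of independent series with arbitrary spectra, then $\Omega_*=\Omega_0$ for every best fit.
\end{proposition}

A wrong order alone is therefore harmless in the limit. Let $\Delta(p,q,K)$ be the supremum of $d(\Omega_*,\Omega_0)$ over all $p$-variate processes satisfying (B1) and (B2), and over their best fits. The following theorem is our main result.

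\begin{theorem}\label{thm:main}
There are absolute constants $1<K_0<K_1$ such that the following hold for all $p,q\ge2$.
\begin{enumerate}
\item[{\rm(a)}] If $1<K\le K_0$, then $c(K-1)^2\le\Delta(p,q,K)\le C(K-1)^2$.
\item[{\rm(b)}] If $K\ge K_1$, then
\[
c\min\{q\log K,\log(Kp)\}\le\Delta(p,q,K)\le C\min\{q\log K,\log(Kp)\}.
\]
The upper bound holds for every $K\ge2$.
\end{enumerate}
The lower bounds are attained by time-reversible Gaussian processes with $\Omega_0=I$ and a unique $\Omega_*$.
\end{theorem}

A bound free of the dimension also holds without (B2), in terms of the fitted spectra alone.

\begin{theorem}\label{thm:fitted}
Assume {\rm(B1)}. Let $\phi_1,\ldots,\phi_p$ be any stable filters whose unit-variance spectral densities $1/G_j$ lie between $1/\kappa$ and $\kappa$. Let $W$ be any critical point of $\ell$ with these filters held fixed. Then $d(W\trans W,\Omega_0)\le Cq\log(2\kappa)$.
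\end{theorem}

This covers local optima. It also covers fits in which the partial autocorrelations are truncated to $[-\rho,\rho]$ and $W$ is unrestricted, for which the Durbin--Levinson recursion gives $\kappa=\{(1+\rho)/(1-\rho)\}^q$. If there is no bound on the persistence, then \eqref{eq:trace} is the only link between the limit and the truth.

\begin{theorem}\label{thm:any}
Let $q\ge2$, and let $\Omega_0$ and $\Omega'$ be positive definite $p\times p$ matrices with $\tr(\Omega_0^{-1}\Omega')=p$. There is a stationary Gaussian {\rm VAR}$(q)$ process, satisfying {\rm(B1)} and having precision matrix $\Omega_0$, for which every best fit has $\Omega_*=\Omega'$.
\end{theorem}

Finally, sharing parameters does not make the errors of two periods cancel.

\begin{theorem}\label{thm:change}
Let $p,q\ge2$ and $K>1$, and prescribe signs $s_{ij}\in\{-1,0,1\}$ for $i>j$. There are two independent Gaussian processes satisfying {\rm(B1)} and {\rm(B2)}, both with precision matrix $I$, with the following property. As the lengths of the periods tend to infinity with a positive finite limiting ratio, the spOUTAR posterior of $\Omega_2-\Omega_1$ concentrates almost surely at a matrix whose $(i,j)$th entry has sign $s_{ij}$ for all $i>j$.
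\end{theorem}

In particular, the equal-tailed $95\%$ credible intervals eventually report every prescribed nonzero shift, although neither true graph has an edge.

\section{Discussion}\label{sec:diss}

For a single period, order one is the only positive order at which the OUTAR posterior is consistent for the precision matrix of every process satisfying (B1). An order chosen for its predictive accuracy carries no such guarantee. Two checks follow from the results. One can compare the graph with that of an order-one fit to each period separately. For a long series, one can also compute the sample correlation matrix of the latent series of a single-period fit, whose eigenvalues estimate those of $\Sigma_0\Omega_*$.

The posterior statements concern $T\to\infty$ with $p$ and $q$ fixed, while the bounds on the limit hold for every $p$ and $q$. They are worst-case statements, and do not show that any empirical finding of \citet{Ghosh2025} is wrong. The constants are not optimized, and our value of $K_1$ is very large. Theorem~\ref{thm:main} implies that $\sup_{p,q}\Delta(p,q,K)$ changes from finite to infinite at some critical value in $[K_0,K_1]$. We have not determined this value.

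\appendix
\section{Appendix}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Use the parameterization \eqref{eq:ellV}, and let the filters range over the closure of the stable filters, which is compact. Let $\mathcal Q$ be the sum in \eqref{eq:ellV}. By (B1), $\mathcal Q$ is at least a positive multiple of $\sum_j|v_j|^2$. Hence $\ell$ has compact sublevel sets, and $\mathcal Q\le2\ell+b$ for some constant $b$.

The sample second moment matrix of $(Y_t,\ldots,Y_{t-q})$ converges almost surely to its nonsingular expectation. Therefore $|\ell_T-\ell|\le\epsilon_T\mathcal Q\le\epsilon_T(2\ell+b)$ on the whole parameter space, where $\epsilon_T\to0$ almost surely. Let $\ell_*=\min\ell$ and $\gamma>0$. Eventually, $\ell_T\le\ell_*+2\gamma$ on $\{\ell<\ell_*+\gamma\}$, and $\ell_T\ge\ell_*+3\gamma$ on $\{\ell>\ell_*+4\gamma\}$. The first set has positive prior probability, so the posterior probability of the second tends to zero. As $\gamma\downarrow0$, the compact sets $\{\ell\le\ell_*+4\gamma\}$ decrease to the set of minimizers. The minimizers have stable filters, and $\Omega$ is continuous near them.
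\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
In both cases, a linear transformation of the data makes every $Q(G)$ diagonal. For $q=1$, this is the simultaneous diagonalization of $\Sigma_0$ and one symmetric matrix. Scale the coordinates so that $\cE(e_k)=1$. Then $Q(|\phi|^2)\succeq I$ for every filter, so $\cE(w)\ge|w|^2$. Hadamard's inequality gives $\cJ\ge0=\cJ(I)$.

At a best fit, the rows are therefore orthogonal and satisfy $\cE(w_j)=|w_j|^2$. The latter identity forces $w_j$ to be supported on coordinates whose Yule--Walker filter is $\phi_j$. These coordinates all have variance $\int|\phi_j|^{-2}$, so $w_j$ is an eigenvector of $\Sigma_0$. Hence $R$ is diagonal, and $R=I$.
\end{proof}

\subsection{Upper bounds}

At a critical point of \eqref{eq:ell} in $W$, we have $w_k\trans Q(G_j)w_j=\delta_{jk}$. In this subsection, we replace $Y_t$ by $WY_t$. Then $Q(1)=R$ and
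\begin{equation}\label{eq:normal}
Q(G_j)_{jk}=\delta_{jk},\qquad j,k\in[p].
\end{equation}
We write $\lmax$ and $\lmin$ for the extreme eigenvalues of $R$.

Each row of \eqref{eq:normal} involves a different matrix $Q(G_j)$, so the positivity of these matrices cannot be used directly. The next lemma uses reproducing kernels to combine the rows into an average of quadratic forms.

\begin{lemma}\label{lem:bergman}
Let $\|\cdot\|$ be either $\|\cdot\|_1$ or $\|\cdot\|_\infty$, and let $r,\epsilon,\alpha>0$. Suppose that \eqref{eq:normal} holds, that $\|G_j\|\le r$ for all $j$, and that $Q(G)\succeq\alpha R$ for every $G\in\cV$ with $\min_j\|G-G_j\|<\epsilon$. Then
\[
\lmax\le\alpha^{-1}(1+r/\epsilon)^{2q+2},\qquad \lmin^{-1}\le4r^2(q+1)^2\lmax .
\]
\end{lemma}

\begin{proof}
Identify the cosine polynomials with complex coefficients with $\mathbb C^{q+1}$, and extend $Q$ complex-linearly. Let $\mathcal D$ be the union of the balls $\{\zeta:\|\zeta-G_j\|<\epsilon\}$, and let $\mu$ be the uniform probability measure on $\mathcal D$. Since $\mathcal D$ lies in a ball of radius $r+\epsilon$, each of the small balls has measure at least $(1+r/\epsilon)^{-2q-2}$.

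Let $\mathcal H$ be the Bergman space, that is, the Hilbert space of holomorphic functions in $L^2(\mu)$ \citep{Krantz2001}. Each ball is a union of complex discs about its center, so $f(G_j)$ is the mean of $f$ over the $j$th ball for $f\in\mathcal H$. By the Cauchy--Schwarz inequality, evaluation at $G_j$ has squared norm at most $(1+r/\epsilon)^{2q+2}$. Thus there is $k_j\in\mathcal H$ such that
\[
\int f\,\overline{k_j}\,d\mu=f(G_j)\quad(f\in\mathcal H),\qquad 0\le k_j(G_j)\le(1+r/\epsilon)^{2q+2}.
\]
Taking $f=1$ gives $\int k_j\,d\mu=1$.

For a real unit vector $u$, put $v(\zeta)=(u_jk_j(\zeta))_{j\in[p]}$, so that $\int v\,d\mu=u$. The function $Q(\zeta)_{jl}k_l(\zeta)$ belongs to $\mathcal H$. By \eqref{eq:normal},
\[
\int v^*Q(\zeta)v\,d\mu=\sum_{j,l}u_ju_l\,Q(G_j)_{jl}\,k_l(G_j)=\sum_ju_j^2k_j(G_j)\le(1+r/\epsilon)^{2q+2}.
\]
The real part of the integrand is $v^*Q(\operatorname{Re}\zeta)v\ge\alpha v^*Rv$. By Jensen's inequality, the left side is at least $\alpha u\trans Ru$. This proves the first bound.

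Next, write $G_j=\sum_ha_{jh}\cos h\theta$, where $|a_{jh}|\le2r$, and let $S_h=Q(\cos h\theta)$. Equation \eqref{eq:normal} reads $\sum_h\Diag_j(a_{jh})S_h=I$. Since $-R\preceq S_h\preceq R$, a unit eigenvector $u$ for $\lmin$ satisfies $|S_hu|\le(\lmax\lmin)^{1/2}$. Hence $1\le2r(q+1)(\lmax\lmin)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
Apply Lemma~\ref{lem:bergman} with the supremum norm, $r=\kappa$ and $\epsilon=\alpha=1/(2\kappa)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
At a best fit, $R_{jj}=1$, and (B2) gives $K^{-1}R\preceq F\preceq KR$. With $\mathbf G=\Diag(G_j)$, equation \eqref{eq:normal} reads $\int\mathbf GF=I$. In particular, $K^{-1}\le\int G_j\le K$.

(b) If $\|G-G_j\|_1<\epsilon$, then $Q(G)\succeq(K^{-2}-K\epsilon)R$. Lemma~\ref{lem:bergman} with $r=K$, $\epsilon=K^{-3}/2$ and $\alpha=K^{-2}/2$ gives $d\le Cq\log K$ for $K\ge2$.

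Also $\lmax\le\tr R=p$. For a unit eigenvector $u$ for $\lmin$, we have $|Fu|^2\le\op{F}\,u\trans Fu\le K^2p\lmin$, and $\int|\mathbf Gu|\le\sum_j|u_j|\int G_j\le K\sqrt p$. Hence
\[
1=\int(\mathbf Gu)\trans Fu\le K^2p\,\lmin^{1/2},
\]
which gives $d\le4\log(Kp)$.

(a) Let $\delta=K-1$ be small, and let $f=F_{jj}$, so that $\int f=1$ and $|f-1|\le\delta$. We first bound $\phi_j$ by an argument due to Nazarov \citep[see][]{Denisov2017}. Let $\mathcal P$ be the Fourier projection onto the span of $z,\ldots,z^q$. By the theorem of M.~Riesz, its norm on $L^4$ is bounded uniformly in $q$ \citep{Zygmund2002}. The Yule--Walker equations $\mathcal P(\phi_jf)=0$ give $\phi_j-1=-\mathcal P\{\phi_j(f-1)\}$. Thus $\|\phi_j-1\|_4\le C\delta\|\phi_j\|_4$, and so $\|\phi_j-1\|_4\le C\delta$.

Since $1-\delta\le\sigma_j^2\le1$, we get $\|G_j-1\|_2\le C\delta$. Since $\int G_jf=1$, we also get $|\int G_j-1|=|\int(G_j-1)(f-1)|\le C\delta^2$. Now
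\[
I-R=\Big(\int\mathbf G-I\Big)R+\int(\mathbf G-I)(F-R).
\]
Here $\op{F-R}\le\delta\op R$, and $\int|(\mathbf G-I)u|^2\le C\delta^2$ for every unit vector $u$. Hence $\op{I-R}\le C\delta^2\op R$, which implies $d\le C\delta^2$.
\end{proof}

\subsection{Certificates for the best fit}

The lower bounds require global minimizers of a nonconvex criterion. Let $\cA$ be the set of functions $|\phi|^2$ with $\phi$ a stable filter. By the Fej\'er--Riesz theorem and Jensen's formula, it consists of the positive $A\in\cV$ with $\int\log A=0$. For $A,A'\in\cA$, Jensen's inequality gives $\int A\ge1$ and $\int\sqrt{A/A'}\ge1$. Hence
\begin{equation}\label{eq:hell}
\int A/A'-1\ge\|\sqrt{A/A'}-1\|_2^2 .
\end{equation}

The spectral densities $F$ built below are real, symmetric and even, with eigenvalues bounded away from zero and infinity. Each belongs to a time-reversible Gaussian process satisfying (B1). The \emph{range} of a positive semidefinite matrix function is the least $K$ for which the inequality in (B2) holds.

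Call $F$ \emph{anchored} at distinct $A_1,\ldots,A_p\in\cA$ if $F_{jj}=1/A_j$ and
\[
w\trans Q(A)w>|w|^2\qquad(A\in\cA,\ w\ne0),
\]
except when $A=A_j$ and $w\in\mathbb Re_j$ for some $j$. In that case $\cE(w)\ge|w|^2$, with equality exactly on the coordinate axes. By \eqref{eq:J} and Hadamard's inequality, the best fit is then unique up to the signs and order of its rows. It has $W$ diagonal and $|\phi_j|^2=A_j$, and $R$ is the correlation matrix of $Y_t$.

We can append to an anchored process an independent AR(1) series with unit innovation variance and a new, sufficiently small coefficient. This preserves anchoring and a range bound $K>1$, and replaces $R$ by $R\oplus1$. A lower bound obtained from an anchored $F$ therefore holds in all larger dimensions.

\begin{lemma}\label{lem:two}
Let $A_1,A_2\in\cA$ be distinct, with $r=\sqrt{A_1/A_2}\in[1/2,2]$. Let $F_{jj}=1/A_j$ and $F_{12}=\xi/\sqrt{A_1A_2}$, where $\xi$ is real and even. If $\int A_1F_{12}=\int A_2F_{12}=0$ and
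\[
\gamma:=\|\xi\|_\infty+18\|\xi\|_2/\|\log r\|_2<1,
\]
then $F$ is anchored.
\end{lemma}

\begin{proof}
For $A\in\cA$, let $u_j=\sqrt{A/A_j}-1$. By symmetry, assume that $\|u_1\|_2\le\|u_2\|_2$. Since $1+u_2=r(1+u_1)$, we have $\|\log r\|_2\le2\|r-1\|_2\le6\|u_2\|_2$. Using also $\int r\xi=0$,
\[
\int AF_{12}=\int(1+u_1)(1+u_2)\xi=\int u_1u_2\xi+\int u_1(1+r)\xi .
\]
The absolute value of this is at most $\gamma\|u_1\|_2\|u_2\|_2$. By \eqref{eq:hell}, $Q(A)-I\succeq(1-\gamma)\Diag(\|u_j\|_2^2)$.
\end{proof}

The next certificate allows a perturbation of very large norm, provided that its diagonal is small.

\begin{lemma}\label{lem:many}
Let $A_1,\ldots,A_p\in\cA$ satisfy $\Lambda^{-1}\le A_j\le\Lambda$, and $\|\sqrt{A_j}-\sqrt{A_k}\|_2\ge s$ for $j\ne k$, where $0<s\le1$. Let $P(\theta)\succeq0$ be real and even, with range at most $K'$, where $K'\ge1$. Suppose that
\[
\int A_jP_{jk}=0\quad(j\ne k),\qquad P_{jj}\le\eta:=\frac{s^2}{20\Lambda^2K'} .
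\]
Then $F=P+\Diag(1/A_j-P_{jj})$ is anchored, satisfies $F\succeq P$, and has range at most $\max(K',2\Lambda^2)$.
\end{lemma}

\begin{proof}
The last two claims follow from $1/(2\Lambda)\le1/A_j-P_{jj}\le\Lambda$. Fix $A\in\cA$, put $h_k=\|\sqrt A-\sqrt{A_k}\|_2$, and let $j$ minimize $h_k$. Then $h_k\ge s/2$ for $k\ne j$. For a vector $y$, let $y'=y-y_je_j$. By \eqref{eq:hell} and the orthogonality assumption,
\begin{align*}
y\trans Q(A)y-|y|^2\ge{}&\sum_k\frac{h_k^2y_k^2}{\Lambda}+2y_j\int(A-A_j)\,e_j\trans Py'\\
&+\int A\,(y')\trans Py'-\eta|y'|^2\int A .
\end{align*}
Let $b=\inf_\theta(y')\trans P(\theta)y'$. Then $|e_j\trans Py'|\le(\eta K'b)^{1/2}$. Also, since $\Lambda\ge1$ and $\int A\ge1$,
\[
\|A-A_j\|_1\le h_j\|\sqrt A+\sqrt{A_j}\|_2\le2h_j\Big(\Lambda\int A\Big)^{1/2}.
\]
The two middle terms therefore sum to at least
\[
-4|y_j|h_j(\Lambda\eta K')^{1/2}\Big(b\int A\Big)^{1/2}+b\int A\ge-4\Lambda\eta K'h_j^2y_j^2\ge-\frac{h_j^2y_j^2}{2\Lambda}.
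\]
For $k\ne j$, we have $\eta\int A\le\eta(2h_k^2+2\Lambda)\le10\eta\Lambda h_k^2/s^2\le h_k^2/(2\Lambda)$. Altogether, $Q(A)-I\succeq\Diag(h_k^2)/(2\Lambda)$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:biv}
Let $p,q\ge2$. Anchored processes give $\Delta(p,q,K)\ge c(K-1)^2$ for $K$ sufficiently close to one, and $\Delta(p,q,K)\ge c\log K$ for $K$ sufficiently large. Both thresholds are absolute.
\end{lemma}

\begin{proof}
It suffices to take $p=2$. Let $\delta>0$ be small. For the first claim, take
\[
A_1=|1+\delta z|^2,\quad A_2=|1+\delta z^2|^2,\quad F_{12}=\frac{\delta}{100}\Big(\cos\theta+\cos2\theta-\frac{\delta}{1+\delta^2}\Big).
\]
Both integrals in Lemma~\ref{lem:two} vanish. As $\delta\to0$, we have $\|\log r\|_2\sim\delta$ and $\|\xi\|_2\sim\delta/100$, so $\gamma\to0.18$. The range is at most $1+C\delta$, and $|R_{12}|\ge c\delta^2$.

For the second claim, take
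\[
A_0=|1-(1-\delta^2)z|^2,\quad A_1=A_0|1+z/3|^2,\quad A_2=A_0|1-z/3|^2,\quad F_{12}=g/A_0 .
\]
Here $g$ equals $\frac98(1-\delta^{1/4})$ within distance $\delta$ of $0$ and of $\pi$. Elsewhere it equals the constant, of size $O(\delta)$, that makes $\int g=0$. As $g$ has period $\pi$, both integrals in Lemma~\ref{lem:two} vanish. The function $r$ does not depend on $\delta$, and $\xi=g|1-z^2/9|$. Hence $\gamma\le1-\delta^{1/4}+C\delta^{1/2}<1$.

The eigenvalues of $A_0F$ lie in $[c\delta^{1/4},C]$, and $\delta^4\le A_0\le4$, so the range is at most $\delta^{-5}$. The function $1/A_0$ is proportional to a Poisson kernel with mass $1-O(\delta)$ on $[-\delta,\delta]$. On this interval, up to $O(\delta)$, the matrix $A_0F$ has diagonal entries $9/16$ and $9/4$ and off-diagonal entry $\frac98(1-\delta^{1/4})$. Therefore $\lmin(R)=1-R_{12}\le2\delta^{1/4}$. Take $\delta=K^{-1/5}$.
\end{proof}

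The next construction gives the exponential growth in $q$. The latent series are indexed by words of length $n$, and the $i$th letter fixes the position of a spectral peak in the $i$th frequency band. Each band uses a bounded number of lags, and the gains of the bands multiply.

\begin{lemma}\label{lem:tensor}
There are absolute constants $m_0$ and $n_0$ with the following property. For integers $m\ge m_0$, $n\ge n_0$ and $q\ge10n$, there is an anchored $F$ in dimension $m^n$ with range at most $m^{55}$ and $\lmax(R)\ge m^{n/7}$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality $\|f'\|_r\le k\|f\|_r$ for trigonometric polynomials of degree $k$ and $r\in\{1,\infty\}$ \citep{Zygmund2002}.

\emph{Step 1: The inverse spectra.} Let $N=2n+1$, $M=2N$, $\theta_i=2\pi i/N$, $\beta=m^{-10}$ and
\[
\omega(\theta)=\Big\{\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big\}^4 .
\]
This even trigonometric polynomial has degree $4n$, equals one at zero, and vanishes to order four at the other nodes $\theta_i$. Moreover, $\int\omega\ge c/n$ and $\sum_{i=-n}^n\omega(\theta-\theta_i)\le\sum_{i=-n}^n\omega(\theta-\theta_i)^{1/2}=1$. For $x\in[m]^n$, define
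\begin{align*}
\tilde G_x(\theta)&=\sum_{i=1}^n\omega(\theta-\theta_i)\{2-2\cos(M\theta-\beta x_i)\},\\
G_x(\theta)&=\beta^2m^{-4}+\tilde G_x(\theta)+\tilde G_x(-\theta).
\end{align*}
Then $G_x$ has degree at most $8n+2\le\min(q,2M)$, and $m^{-24}\le G_x\le5$. Since $M>4n$, the mean $\bar G=\int G_x$ does not depend on $x$, and $c\le\bar G\le5$.

For $i\in[n]$ and $a\in[m]$, let $\cL_{ia}(f)$ be the second-order Taylor polynomial of $f$ at $\theta_i$, evaluated at $\theta_i+\beta a/M$. Only the constant and the $i$th term of $\tilde G_x(\theta)$ contribute to $\cL_{ia}(G_x)$. In the variable $u=M(\theta-\theta_i)$, that term is $\omega(u/M)\{2-2\cos(u-\beta x_i)\}$, whose third derivative is bounded by $C$. Hence
\[
\cL_{ia}(G_x)=\beta^2t(a,x_i),\qquad t(a,b)=(a-b)^2+m^{-4}+O(m^{-7}),
\]
for a function $t$ that does not depend on $i$. For large $m$,
\begin{equation}\label{eq:t}
0<t(a,a)\le2m^{-4},\qquad 1\le t(a,b)\le m^2\quad(a\ne b).
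\end{equation}

\emph{Step 2: Nearly positive test functions.} Let $\chi_{ia}$ be constant on the interval $\theta_i+[\beta a,\beta a+\beta^3]/M$ and zero elsewhere, with $\int\chi_{ia}=1$. These intervals are disjoint. With $I_i=[\theta_i,\theta_{i+1}]$, Taylor's theorem gives
\[
\Big|\cL_{ia}(f)-\int f\chi_{ia}\Big|\le(\beta m/M)^3\sup_{I_i}|f'''|+(\beta^3/M)\sup_{I_i}|f'| .
\]
Let $\mathcal K$ be the de la Vall\'ee Poussin kernel that reproduces trigonometric polynomials of degree at most $2M$ under convolution. It has degree at most $4M$, and $\|\mathcal K\|_1\le3$. Let $r_{ia}(\theta)$ be the value of $\cL_{ia}(f)-\int f\chi_{ia}$ at $f=\mathcal K(\cdot-\theta)$. Then $\cL_{ia}(G_x)=\int G_x(\chi_{ia}+r_{ia})$.

For $f$ of degree at most $4M$, we have $\sum_i\sup_{I_i}|f|\le N\|f\|_1+2\pi\|f'\|_1\le CM\|f\|_1$. Applied to the translates of $\mathcal K'$ and $\mathcal K'''$, this gives $\sum_{i,a}|r_{ia}|\le CM\beta^3m^4$. Let $\psi_{ia}$ be the even part of $(\chi_{ia}+r_{ia})/(n\beta^2)$, with positive and negative parts $\psi_{ia}^{\pm}$. Then
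\begin{equation}\label{eq:psi}
\int G_x\psi_{ia}=\frac{t(a,x_i)}{n},\qquad \sum_{i,a}\psi_{ia}^-\le Cm^{-6},\qquad \sum_{i,a}\psi_{ia}^+\le Cm^{50}.
\end{equation}

\emph{Step 3: One band.} For $a\ne b$, solve the equations $t(a,b)v_{ab}+t(b,b)v_{ba}=1/m$. They split into $2\times2$ systems, which are diagonally dominant by \eqref{eq:t}, and $|v_{ab}|\le2/m$. Put $v_{aa}=0$, $v_a=(v_{ab})_{b\in[m]}$ and
\[
B_a=m^{-4}I+4m^3e_ae_a\trans-e_av_a\trans-v_ae_a\trans .
\]
Since $|v_a|^2\le4/m$, we have $0\preceq B_a\preceq5m^3I$. The matrix
\[
S=-\sum_a\Diag\{t(a,1),\ldots,t(a,m)\}B_a
\]
has all off-diagonal entries equal to $1/m$, and its diagonal entries lie in $[-9/m,0]$. It is therefore symmetric. With $J$ the projection onto the constant vectors,
\begin{equation}\label{eq:S}
J-(10/m)I\preceq S\preceq J .
\end{equation}

\emph{Step 4: All bands.} Let $\tau=40/m$ and $\cT=\{J+\tau(I-J)\}^{\otimes n}$, so that $\op{\cT}=1$. For an $m\times m$ matrix $X$, let $X^{(i)}$ be this Kronecker product with its $i$th factor replaced by $X$. Define
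\[
H(\theta)=\frac{1}{n\bar G}\sum_iS^{(i)}+\sum_{i,a}\psi_{ia}(\theta)B_a^{(i)} .
\]
By \eqref{eq:psi} and the definition of $S$,
\begin{equation}\label{eq:H}
\int\Diag(G_x)H=\frac1n\sum_iS^{(i)}-\frac1n\sum_iS^{(i)}=0 .
\end{equation}

By \eqref{eq:S}, $S\succeq S':=\frac34J-\frac\tau4(I-J)$. Consider a product of $l$ copies of the image of $I-J$ and $n-l$ copies of the image of $J$, in any order. On it, $\cT$ acts as $\tau^l$, and $n^{-1}\sum_i(S')^{(i)}$ acts as $\tau^l(3/4-l/n)$. Treating $l\le n/2$ and $l>n/2$ separately gives
\[
\tfrac14\cT-\tau^{n/2}I\preceq\frac1n\sum_iS^{(i)}\preceq\cT .
\]
Also $0\preceq B_a^{(i)}\preceq(5m^3/\tau)\cT\preceq m^4\cT$. Put $P=m^{n/6}(H+2\tau^{n/2}I/\bar G)$. By \eqref{eq:psi}, for large $m$ and all $\theta$,
\begin{equation}\label{eq:P}
c\,m^{n/6}(\cT+\tau^{n/2}I)\preceq P(\theta)\preceq Cm^{54+n/6}(\cT+\tau^{n/2}I).
\end{equation}
Thus $P$ has range at most $K'=Cm^{54}$. For large $m$, the diagonal entries of $\cT$ are at most $(41/m)^n\le\tau^{n/2}\le m^{-n/3}$. Hence $P_{xx}\le Cm^{54-n/6}$.

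\emph{Step 5: The certificate.} Let $A_x=G_x/\exp(\int\log G_x)\in\cA$ and $\Lambda=5m^{24}$, so that $\Lambda^{-1}\le A_x\le\Lambda$. By \eqref{eq:H}, $\int A_xP_{xy}=0$ for $x\ne y$.

Suppose that $x_i=a$ and $y_i=b\ne a$. By \eqref{eq:t}, the functional $\cL_{ib}-\cL_{ia}$ is at least $\beta^2/10$ at $A_x$, and is negative at $A_y$. On polynomials $f$ of degree at most $2M$, it is bounded by $C\|f\|_\infty\le Cn\|f\|_1$. Therefore
\[
\|\sqrt{A_x}-\sqrt{A_y}\|_2\ge\frac{\|A_x-A_y\|_1}{2\sqrt\Lambda}\ge s:=\frac{c}{nm^{32}} .
\]
The number $\eta$ in Lemma~\ref{lem:many} is thus at least $cn^{-2}m^{-166}$. It exceeds $Cm^{54-n/6}$ for all $m\ge m_0$ and $n\ge n_0$, if these constants are large. The lemma gives an anchored $F\succeq P$ with range at most $m^{55}$. Its covariance matrix has diagonal entries at most $\Lambda$ and, by \eqref{eq:P}, norm at least $cm^{n/6}$. Hence $\lmax(R)\ge cm^{n/6-24}\ge m^{n/7}$.
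\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Part (a) is in Lemma~\ref{lem:biv}. For (b), take $K_1$ so large that $m=\lfloor K^{1/55}\rfloor\ge m_0$ and that Lemma~\ref{lem:biv} gives $\Delta\ge c\log K$. Put $n=\lfloor\min(q/10,\log p/\log m)\rfloor$.

If $n\ge n_0$, then Lemma~\ref{lem:tensor} gives $\Delta\ge(n/7)\log m\ge c\min(q\log K,\log p)$. If $n<n_0$, then $\min(q\log K,\log p)\le C\log K$. In either case,
\[
\Delta\ge c\{\log K+\min(q\log K,\log p)\}\ge c\min\{q\log K,\log(Kp)\}.
\]
Finally, a linear transformation makes $\Omega_0=I$ without changing the range, the distortion or the uniqueness of $\Omega_*$.
\end{proof}

\subsection{Proofs of the remaining theorems}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
A symmetric matrix with trace $p$ is orthogonally similar to one with unit diagonal \citep{Horn1954}. Hence there is $W_0$ such that $W_0\trans W_0=\Omega'$ and $R_0=W_0\Omega_0^{-1}W_0\trans$ is a correlation matrix. It suffices to find a Gaussian VAR$(q)$ whose best fit $W$ is unique up to the signs and order of its rows and has $R=R_0$. The required process is then $W_0^{-1}WY_t$.

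Let $f_j$ be a positive multiple of $1+b_j\cos\theta$, with distinct $b_j\in(0,1)$. The densities $|1-z|^2f_j$ have distinct lag-one autocorrelations $(b_j-1)/(2-b_j)$. Since $q\ge2$, their Yule--Walker filters of order $q-1$ are distinct. Scale the $f_j$ so that the corresponding prediction errors equal one. For a positive definite correlation matrix $E$ and $\epsilon>0$, consider the spectral measure with an atom $E$ at zero and density $\epsilon\Diag(f_j)$.

Every filter can be written uniquely as $\phi=(1-z)\tilde\phi+tz$, where $\tilde\phi$ is a filter of degree at most $q-1$ and $t=\phi(1)$. Minimizing $\int|\phi|^2\sum_ky_k^2f_k$ over $\tilde\phi$ gives a quadratic $a_0(y)+2a_1(y)t+a_2(y)t^2$, with coefficients smooth in $y\ne0$ and $a_2\ge0$. The atom adds $t^2y\trans Ey$ to the prediction error. Minimizing over $t$ yields
\begin{equation}\label{eq:smooth}
\frac{\cE(y)}{\epsilon}=a_0(y)-\frac{\epsilon\,a_1(y)^2}{y\trans Ey+\epsilon a_2(y)} .
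\end{equation}
The right side is smooth across $\epsilon=0$.

The $p$ strictly convex quadratics $\tilde\phi\mapsto\int|\tilde\phi|^2|1-z|^2f_k$ attain their minimum value one at distinct points. For some $\gamma>0$, at most one of them is therefore below $1+\gamma$ at any $\tilde\phi$. It follows that $a_0(y)\ge1+\gamma(1-\max_ky_k^2)$ for unit vectors $y$, while $a_0(e_k)=1$.

Consider $\cJ-p\log\epsilon$ on matrices with unit rows, extended to $\epsilon=0$ by \eqref{eq:smooth}. At $\epsilon=0$, the last bound and Hadamard's inequality show that its minimizers are exactly the signed permutation matrices. They also show that it grows quadratically there, so its Hessian is positive definite. For $(E,\epsilon)$ near $(R_0,0)$, uniform convergence of \eqref{eq:smooth} on the sphere confines the minimizers to small neighborhoods of these matrices. By the implicit function theorem, the minimizer is then unique up to signs and order. It has a smooth representative $W(E,\epsilon)$ with $W(E,0)=I$.

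The correlation matrix $R(E,\epsilon)$ of the fitted latent series is thus smooth, and $R(E,0)=E$. A second application of the implicit function theorem gives $E$ and $\epsilon>0$ with $R(E,\epsilon)=R_0$. The autocovariances at lags $0,\ldots,q$ form a positive definite block Toeplitz matrix, so some stable Gaussian VAR$(q)$ has these autocovariances \citep{Whittle1963}. It has the same criterion $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Let $A_j=|1+a_jz+bz^2|^2$, with distinct $a_j$ and $b>0$, all so small that the filters are stable and $\Diag(1/A_j)$ has range less than $K$. For $j\ne k$, the functions $1,A_j,A_k$ are linearly independent. Choose $\nu_{jk}=\nu_{kj}\in\cV$ orthogonal to $A_j$ and $A_k$, with $\int\nu_{jk}=(\int A_j^{-1}\int A_k^{-1})^{1/2}$.

For a correlation matrix $R$ sufficiently close to $I$, apply Lemma~\ref{lem:many} with $K'=2$, $P_{jj}=\eta$ and $P_{jk}=R_{jk}\nu_{jk}$. The resulting $F$ is anchored and has correlation matrix $R$. It is uniformly close to $\Diag(1/A_j)$, so its range is at most $K$. Standardizing its coordinates gives a Gaussian process $Z_t^R$ with covariance matrix $R$. Its best fit has $W=I$ and filters that do not depend on $R$.

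Let $L$ be strictly lower-triangular with $L_{ij}=\epsilon s_{ij}$, where $\epsilon>0$ is small. Put $L_1=L$, $L_2=-L$, $U=I$ and $D_{jj}=(1+\sum_iL_{ij}^2)^{-1/2}$. For $r=1,2$, let $W_r=D(I-L_r)\trans$. Then $R_r=W_rW_r\trans$ is a correlation matrix close to $I$. Take independent processes $Y_{r,t}=W_r^{-1}Z_t^{R_r}$. Both have covariance matrix $I$ and range at most $K$.

The separate best fits of the two periods together form a point of the spOUTAR model. Hence every minimizer of a positively weighted sum of the two criteria minimizes each of them, and has $\Omega_r=W_r\trans W_r$. The proof of Proposition~\ref{prop:post} applies to this sum, with the limiting proportions of the periods as weights. The posterior of $\Omega_2-\Omega_1$ therefore concentrates at
\[
(I+L)D^2(I+L)\trans-(I-L)D^2(I-L)\trans=2(LD^2+D^2L\trans).
\]
For $i>j$, the $(i,j)$th entry of this matrix is $2\epsilon D_{jj}^2s_{ij}$.
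\end{proof}

\end{document}
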